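\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\def\bc{\mathbf c}
\def\be{\mathbf e}
\def\bz{\mathbf z}
\def\bg{\mathbf g}
\def\pg{\boldsymbol\gamma}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\ind{\mathbb I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poisson}

\title{\bf Covariate Effect or Hidden Communities?\\ Limits of Model Selection in Block Models with Pairwise Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise covariate can be associated with the edges of a network because it acts on them, or because both depend on latent communities. Huang, Sun and Feng showed that in the first model its coefficient can be estimated at rate $(n\varphi_n)^{-1/2}$ however fast the number of communities $K$ grows, where $n$ is the number of nodes and $\varphi_n$ is the order of the average degree. They also raised the problem of telling the two models apart. We find how large the coefficient must be for this to be possible. We assume bounded covariates, Poisson edge rates of a common order, $2\le K\le n/\log^4n$ and $1\le\varphi_n\le n$. Our lower bounds also require $K\le n^{2/3}$ or $\varphi_n\le n^{1/4}$. The minimax separation rate is
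\[
\sqrt{L\min(L,\varphi_n)/(n\varphi_n)},\qquad L=\log K+K\sqrt{(\log K)/n}.
\]
Below this rate, a network with no covariate effect can be indistinguishable in total variation from one with an effect. For $\varphi_n\le\sqrt n$, a polynomial-time test based on four-cycles attains the same expression with $L=\sqrt K$. For $K\to\infty$ we prove a matching barrier for statistics of degree at most $\sqrt{n/K}$, with variance measured under reference laws with independent pairs. This is evidence that efficient computation raises the cost of $K$ hidden communities from logarithmic to polynomial in $K$ when $K\le\sqrt n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Network data often come with measurements on pairs of nodes, such as shared interests between two people or the similarity of two articles. An analyst who finds such a covariate correlated with the edges would like to know whether it helps to create them. The main competing explanation is community structure, which is commonly described by the stochastic block model \citep{holland}.

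\citet{hsf} separate two ways of adding covariates to this model. In a \emph{covariates-adjusted} model, the covariates $Z$ are independent of the labels $\bc$, and both act on the adjacency matrix $A$. In a \emph{covariates-confounding} model, the labels drive both $A$ and $Z$, and $Z$ has no effect of its own. Their pairwise covariates-adjusted block model (PCABM) is of the first kind. Their Theorem~1 gives an estimator of its coefficient $\pg$ with standard error of order $(n\varphi_n)^{-1/2}$. The estimator ignores the communities, and the theorem places no restriction on the growth of $K$. In their Section~6 they pose the problem of distinguishing the two kinds of model, and they study a cross-validation procedure for it by simulation.

The closest theory concerns correlation between two random graphs. Extending \citet{xiong}, \citet{song} attain the parametric rate in block models with fixed $K$ and average degree $\omega(\log n)$, by first recovering the labels exactly. Their lower bound treats the edge probabilities as known and does not depend on $K$. Their computational gap comes from placing the correlation on a planted clique. In panel regression, \citet{zhu} and \citet{awz} study inference in the presence of a small number of weak latent factors. For a single network, \citet{banks} locate the detection threshold of a block model up to constants for large fixed $K$, and \citet{mss} study its computational aspects. The minimax rate for estimating the edge probabilities is due to \citet{glz} and \citet{ktv}. We know of no earlier lower bound showing how the detectable size of a covariate effect grows with the number of communities.

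In this work we prove such a bound and show that its order is attained. Measured in units of the PCABM standard error, the smallest effect that can be told apart from confounding has order
\begin{equation}\label{eq:t}
\sqrt{L_n\min(L_n,\varphi_n)},\qquad L_n=\log K+K\sqrt{\frac{\log K}{n}}.
\end{equation}
This holds for the bounded model classes of Section~\ref{sec:model} with $2\le K\le n/\log^4n$ and $1\le\varphi_n\le n$. The lower bound also needs $K\le n^{2/3}$ or $\varphi_n\le n^{1/4}$. For example, when $K\le\sqrt n$ and $\varphi_n\ge\log K$, the effect must be of the order of $\log K$ standard errors. The $K$-free rate of \citet{hsf} therefore does not extend to covariates that depend on the labels, even if that dependence is too weak to be detected.

Our optimal test searches over labelings. For $\varphi_n\le\sqrt n$ we give a cubic-time test that attains \eqref{eq:t} with $\sqrt K$ in place of $L_n$. Under the conditions of the lower bound, and for $K\to\infty$, we prove a matching low-degree barrier. With $K\asymp\sqrt n$ and $n^{1/4}\le\varphi_n\le\sqrt n$, the two thresholds are of order $\log n$ and $n^{1/4}$ standard errors.

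Section~\ref{sec:model} defines the problem, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives the optimal test. Section~\ref{sec:comp} treats computation, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

We use the following notation. Let $N=n(n-1)/2$. For arrays indexed by pairs $i<j$, put $\langle X,Y\rangle=\sum_{i<j}X_{ij}Y_{ij}$ and $|X|^2=\langle X,X\rangle$. Subtraction of a scalar from an array is entrywise. In matrix products, an array is read as a symmetric matrix with zero diagonal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\ind$ denotes an indicator. The letters $C$ and $c_0$ denote positive constants that do not depend on $n$, $K$ or $\varphi_n$ and may change between occurrences.

\section{Adjusted and Confounding Block Models}\label{sec:model}

Fix an integer $p\ge1$ and constants $C_{\bar B}\ge2$ and $\kappa\in(0,1]$. Call a labeling $\bc\in[K]^n$ \emph{admissible} if each nonempty community has at least ten nodes. Let $\bar B$ be a symmetric $K\times K$ matrix with entries in $[C_{\bar B}^{-1},C_{\bar B}]$. Put $P_{ij}=\rho_n\bar B_{c_ic_j}$ and $\varphi_n=n\rho_n$. We observe independent pairs $(\bz_{ij},A_{ij})$, $i<j$, with $\bz_{ij}\in[-1,1]^p$. In both classes below, $\bar B$ and the admissible labeling $\bc$ are arbitrary and unknown.

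The \emph{adjusted class} $\mathcal A_K(\delta)$ consists of the PCABMs in which the $\bz_{ij}$ have a common unknown law with $\Cov(\bz_{ij})\succeq\kappa I_p$, and
\[
A_{ij}\mid\bz_{ij}\sim\Poi\bigl(P_{ij}e^{\bz_{ij}^\top\pg}\bigr),\qquad\delta\le\|\pg\|_1\le1.
\]
The \emph{confounding class} $\mathcal C_K$ consists of the models in which $A_{ij}\sim\Poi(P_{ij})$ is independent of $\bz_{ij}$, and the law of $\bz_{ij}$ is an arbitrary function of $\{c_i,c_j\}$.

A test $\phi(A,Z)\in[0,1]$ is the probability of selecting the adjusted model. It may use $K$, $\rho_n$, $\delta$ and the fixed constants. Its risk is
\[
\mathcal R_n(\phi,\delta)=\sup_{\mathcal C_K}\E\phi+\sup_{\mathcal A_K(\delta)}\E(1-\phi).
\]
Throughout, $\delta_n\in(0,1]$, $L_n$ is as in \eqref{eq:t}, and
\[
r_n(L)=\sqrt{\frac{L\min(L,\varphi_n)}{n\varphi_n}}.
\]

\begin{cond}\label{cond:range}
$2\le K\le n/\log^4n$ and $1\le\varphi_n\le n$.
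\end{cond}

\begin{cond}\label{cond:lower}
$K\le n^{2/3}$ or $\varphi_n\le n^{1/4}$.
\end{cond}

\begin{remark}
We assume neither balance nor separation of the communities, and we allow bounded average degree. The labels therefore need not be recoverable. Condition~\ref{cond:lower} is used only in the lower bounds.
\end{remark}

\section{Lower Bound for Model Selection}\label{sec:lower}

\begin{thm}[Minimax lower bound]\label{thm:lower}
Under Conditions~\ref{cond:range} and~\ref{cond:lower}, if $\delta_n=o(r_n(L_n))$, then $\inf_\phi\mathcal R_n(\phi,\delta_n)\to1$.
\end{thm}

The proof uses the following construction, which we describe for $p=1$. For larger $p$, append independent uniform signs with coefficient zero.

Let $q\le K/2$ and let $G\in\{\pm1\}^{q\times q}$ be symmetric. Draw $k_i\in[q]$ and $\varepsilon_i\in\{\pm1\}$ independently and uniformly. Give node $i$ the label $c_i=(k_i,\varepsilon_i)$, and set
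\[
S_{ij}=\varepsilon_i\varepsilon_jG_{k_ik_j}.
\]
For $\sigma,h\in(0,1/3]$, define two models with $z_{ij}\in\{\pm1\}$:
\begin{align}
\text{(a)}\quad&\E z_{ij}=0,& A_{ij}\mid z_{ij}&\sim\Poi\bigl(\rho_n(1+\sigma S_{ij})(1+\sigma hz_{ij})\bigr);\label{eq:a}\\
\text{(b)}\quad&\E z_{ij}=hS_{ij},& A_{ij}\mid z_{ij}&\sim\Poi\bigl(\rho_n(1+\sigma S_{ij})\bigr).\label{eq:b}
\end{align}
For $z=\pm1$ we have $1+uz=\sqrt{1-u^2}\,e^{\gamma z}$ with $\gamma=\operatorname{artanh}u\ge u$. Hence (a) lies in $\mathcal A_K(\sigma h)$ and (b) lies in $\mathcal C_K$ whenever $\bc$ is admissible. Under Condition~\ref{cond:range}, this has probability tending to one. Write $\PP^a$ and $\PP^b$ for the laws of the data after averaging over $S$.

Both models have covariance about $\rho_n\sigma h$ between the covariate and the edge count of a random pair. What must be shown is that the pattern $S$ cannot be detected, although $nh^2$ and $\varphi_n\sigma^2$ may diverge. For $K^2\le n\log K$ we take $G$ to be a Hadamard matrix, and for larger $K$ we take it at random. Perturbing two nuisance functions by a common random sign is a standard device in functional estimation \citep{robins}. Here the signs of different pairs are strongly dependent, since they must form a block matrix.

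Applying Theorem~\ref{thm:lower} to the test $\ind(\|\tilde\pg\|_1\ge\delta_n/2)$ gives a bound for estimation in any model that contains both classes.

\begin{corollary}
Assign the coefficient $\pg=\mathbf 0$ to every model in $\mathcal C_K$. Under the assumptions of Theorem~\ref{thm:lower}, every estimator $\tilde\pg$ satisfies
\[
\sup_{\mathcal C_K\cup\mathcal A_K(\delta_n)}\Pr\bigl(\|\tilde\pg-\pg\|_1\ge\delta_n/2\bigr)\ge\tfrac12-o(1).
\]
\end{corollary}

\begin{remark}
For $K\to\infty$, the proof shows that $\PP^a$ and $\PP^b$ have total variation distance $o(1)$. Thus no diagnostic can detect that (b) violates the assumptions of the PCABM, even when the apparent effect is an unbounded number of standard errors.
\end{remark}

\section{A Rate-Optimal Test}\label{sec:upper}

We state our tests for a scalar covariate. For $p>1$, run the test on each coordinate and select the adjusted model if some coordinate does.

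The \emph{blocks} of a labeling $\be\in[K]^n$ are the nonempty sets of pairs $i<j$ with a common value of $\{e_i,e_j\}$. There are at most $K^2$ of them. Let $\Pi_\be$ be the orthogonal projection that averages an array over each block, and put
\[
W(\be)=\langle Z,A-\Pi_\be A\rangle.
\]
This is the score at $\pg=\mathbf0$ of the profile likelihood of \citet{hsf}.

For admissible $\be$, let $\Theta_\be$ be the $N\times N$ matrix whose entry is $1/(|b|-1)$ for two distinct pairs in the same block $b$, and zero otherwise. Write $\mathbf1$ for the one-community labeling and put
\[
U(\be)=\langle Z,(\Theta_\be-\Theta_{\mathbf1})Z\rangle,
\]
where $\Theta_\be$ acts on $Z$ as a vector of length $N$. Finally, let $\mathcal F$ be the finite set of arrays that, for some $\be\in[K]^n$, are constant on each block $b$ with a value in $\sqrt{\rho_n/|b|}\,\mathbb Z\cap[0,3C_{\bar B}\rho_n]$.

\begin{algo}[Search over labelings, with tuning parameter $\omega$]\label{alg:search}\leavevmode
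\begin{enumerate}
\item Suppose $\varphi_n\ge L_n$. Let $\hat\Lambda$ minimize $|A-F|$ over $F\in\mathcal F$, and form
\[
\mathcal E=\bigl\{\be\in[K]^n:\ |\Pi_\be A-\hat\Lambda|^2\le\omega\rho_n(K^2+n\log K)\bigr\}.
\]
Select the adjusted model if and only if $|W(\be)|>\omega n\sqrt{\rho_n}$ for all $\be\in\mathcal E$.
\item Suppose $\varphi_n<L_n$. Select the adjusted model if and only if $|W(\mathbf1)|>\omega\varphi_n\sqrt{nL_n}$ and $U(\be)\le\omega nL_n$ for all admissible $\be$.
\end{enumerate}
\end{algo}

The first branch asks whether some labeling that fits the network removes the association. Optimizing over a confidence set for a nuisance parameter in this way follows \citet{bb}. The second branch looks for block structure in the covariate alone.

\begin{thm}[Matching upper bound]\label{thm:upper}
Assume Condition~\ref{cond:range} and $\delta_n/r_n(L_n)\to\infty$. Let $\phi$ be the test of Algorithm~\ref{alg:search} with $\omega=\min\{\log n,(\delta_n/r_n(L_n))^{1/2}\}$. Then $\mathcal R_n(\phi,\delta_n)\to0$.
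\end{thm}

\begin{remark}
The rate changes form at $K^2\asymp n\log K$ and at $\varphi_n\asymp L_n$. For $\varphi_n\le L_n$ it equals $\sqrt{L_n/n}$, so in this range a denser network does not improve it.
\end{remark}

\section{Efficient Testing}\label{sec:comp}

\subsection{A Four-Cycle Test}

Signed four-cycles are a standard tool for detecting block structure in one network \citep{jkl,bangachev}. We use a version that mixes two arrays:
\begin{equation}\label{eq:c4}
C_4(X,Y)=\sum_{i,j,k,l\text{ distinct}}X_{ij}Y_{jk}Y_{kl}X_{li}
=\sum_{i\ne k}\Bigl[(XY)_{ik}^2-\sum_jX_{ij}^2Y_{jk}^2\Bigr].
\end{equation}
The second form takes $O(n^3)$ operations. The idea is that confounding produces an association of the form $\tr(HV)$, where $H$ and $V$ are block matrices. If $H$ has rank at most $K$, then $|\tr(HV)|\le\sqrt K\|HV\|_F$, and the mixed cycle count detects a large value of $\|HV\|_F$.

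\begin{algo}[Four-cycle test, with tuning parameter $\omega$]\label{alg:cycle}
Let $\bar z$ be the average of the $z_{ij}$. Put $X=Z-\lfloor n\bar z\rfloor/n$ and $Y=A/\sqrt{\rho_n}$. Select the adjusted model if and only if
\[
C_4(X,X)\le\omega n^2,\qquad C_4(X,Y)\le\omega n^2,\qquad|\langle X,Y\rangle|>\omega n^2\sqrt{\rho_n}\,r_n(\sqrt K).
\]
\end{algo}

\begin{thm}[Polynomial-time upper bound]\label{thm:cycle}
Assume Condition~\ref{cond:range}, $\varphi_n\le\sqrt n$ and $\delta_n/r_n(\sqrt K)\to\infty$. Let $\phi$ be the test of Algorithm~\ref{alg:cycle} with $\omega=\min\{\log n,(\delta_n/r_n(\sqrt K))^{1/2}\}$. Then $\mathcal R_n(\phi,\delta_n)\to0$.
\end{thm}

\subsection{A Low-Degree Barrier}

We use the low-degree framework \citep{hopkins,kwb}. Say that $f(A,Z)$ has \emph{degree at most $D$} if it is a sum of square-integrable functions, each depending on at most $D$ of the observations $(\bz_{ij},A_{ij})$. This includes every polynomial of degree at most $D$.

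\begin{thm}[Low-degree lower bound]\label{thm:lowdeg}
Assume Conditions~\ref{cond:range} and~\ref{cond:lower}, $K\to\infty$ and $\delta_n=o(r_n(\sqrt K))$. There are mixtures $\PP^a,\PP^b$ of the form \eqref{eq:a}--\eqref{eq:b} with $\sigma h=\delta_n$, and laws $\QQ^a,\QQ^b$ with i.i.d.\ observations, such that $\chi^2(\QQ^a\|\QQ^b)\to0$ and
\[
|\E_{\PP^\bullet}f-\E_{\QQ^\bullet}f|\le o(1)\sqrt{\Var_{\QQ^\bullet}f},\qquad\bullet\in\{a,b\},
\]
uniformly over $f$ of degree at most $\sqrt{n/K}$. Consequently, for all such $f$,
\[
|\E_{\PP^a}f-\E_{\PP^b}f|\le o(1)\sqrt{\Var_{\QQ^a}f+\Var_{\QQ^b}f}.
\]
\end{thm}

\begin{remark}
A test whose risk stays below one by a fixed margin must distinguish $\PP^a$ from $\QQ^a$, or $\PP^b$ from $\QQ^b$, with nonvanishing advantage. Theorem~\ref{thm:lowdeg} says that in both problems the low-degree likelihood ratio has norm $1+o(1)$, up to degree $\sqrt{n/K}\ge\log^2n$. This is the customary evidence for computational hardness. It is not a lower bound against all polynomial-time algorithms.
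\end{remark}

\section{Discussion}\label{sec:disc}

Within the PCABM, the number of communities does not affect the order of accuracy for the coefficient. Once confounding is admitted as an alternative, it does, and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the exact order of the loss under Conditions~\ref{cond:range} and~\ref{cond:lower}. The lower bound applies to every selection procedure, including cross-validation.

Several questions remain. We have not identified sharp constants. Condition~\ref{cond:lower} serves only to match the laws of a single pair in our two mixtures, and a richer construction may remove it. We have not shown that $r_n(\sqrt K)$ is attained in polynomial time when $\varphi_n>\sqrt n$. Finally, our upper bounds use independence of the covariates across pairs, so they do not cover covariates built from random nodal attributes.

\appendix
\numberwithin{equation}{section}
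\section{Proofs}

We write $\rho=\rho_n$ and $\varphi=\varphi_n$, and take $n$ sufficiently large throughout.

\subsection{Some Concentration Inequalities}

Besides the inequalities of Chernoff, Hoeffding and Pinsker, we use two published results.

\emph{Hanson--Wright inequality} \citep[Theorem~1.1]{rv}. Suppose $X$ has independent centered coordinates bounded by $2$ in absolute value, and $M$ has zero diagonal. Then for $y>0$,
\[
\Pr\bigl(|X^\top MX|>C(\|M\|_F\sqrt y+\|M\|y)\bigr)\le2e^{-y}.
\]

\emph{Matrix Bernstein inequality} \citep[Theorem~1.6]{tropp}. Suppose the $X_i$ are independent centered $q\times q$ matrices with $\|X_i\|\le1$, and both $\sum_i\E X_iX_i^\top$ and $\sum_i\E X_i^\top X_i$ have norm at most $s$. Then for $u>0$,
\[
\Pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge u\Bigr)\le2q\exp\Bigl(-\frac{u^2/2}{s+u/3}\Bigr).
\]

We also need a comparison between random signs and Gaussian variables that is valid for indefinite quadratic forms.

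\begin{lemma}\label{lem:gauss}
Let $\eta$ be a vector of independent uniform signs. If $J$ is symmetric with nonnegative diagonal and $J\prec I$, then $\E\exp(\eta^\top J\eta/2)\le\det(I-J)^{-1/2}$.
\end{lemma}

\begin{proof}
Use induction on the dimension. Write $J=\bigl(\begin{smallmatrix}J_0&v\\v^\top&a\end{smallmatrix}\bigr)$, so that $0\le a<1$, and let $\eta_0$ be $\eta$ without its last coordinate. Averaging over that coordinate gives $\exp(\eta_0^\top J_0\eta_0/2)$ times
\[
e^{a/2}\cosh(v^\top\eta_0)\le(1-a)^{-1/2}\exp\frac{(v^\top\eta_0)^2}{2(1-a)}.
\]
The matrix $J_1=J_0+vv^\top/(1-a)$ has nonnegative diagonal. Also $I-J_1$ is a Schur complement of $I-J$, so it is positive definite and $\det(I-J)=(1-a)\det(I-J_1)$. Apply the induction hypothesis to $J_1$.
\end{proof}

\subsection{Reduction to Independent Pairs}\label{app:pair}

For $\bullet\in\{a,b\}$ and $w=\pm1$, let $P_w^\bullet$ be the law of $(z_{ij},A_{ij})$ given $S_{ij}=w$. Put $Q^\bullet=(P_+^\bullet+P_-^\bullet)/2$ and $\QQ^\bullet=(Q^\bullet)^{\otimes N}$. Then $dP_w^\bullet/dQ^\bullet=1+w\psi^\bullet$, where $|\psi^\bullet|\le1$ and $\E_{Q^\bullet}\psi^\bullet=0$. Let $\tau^\bullet=\E_{Q^\bullet}(\psi^\bullet)^2$.

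\begin{lemma}\label{lem:pair}
For $\rho\le1$ and $\sigma,h\le1/3$,
\[
\tau^\bullet\le C(h^2+\rho\sigma^2),\qquad\chi^2(Q^a\|Q^b)\le C\rho^2\sigma^4h^2.
\]
\end{lemma}

\begin{proof}
Let $p_\pm$ be the mass functions of $P^\bullet_\pm$. Then
\[
\tau^\bullet=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(P_+^\bullet\|P_-^\bullet)\le C(h^2+\rho\sigma^2).
\]

Under both $Q^a$ and $Q^b$ the sign $z$ is uniform. Let $f_m(y)$ be the mass at $m$ of $\Poi(\rho(1+y))$, and let $u=\sigma h$. The conditional laws of the edge count are
\[
Q^a(m\mid z)=\frac12\sum_{w=\pm1}f_m\bigl(\sigma w+uz(1+\sigma w)\bigr),\qquad
Q^b(m\mid z)=\frac12\sum_{w=\pm1}(1+hwz)f_m(\sigma w).
\]
All arguments of $f_m$ lie in $[-1/2,1/2]$. Let $F_m$ be the supremum of $|f_m''|+|f_m'''|$ on this interval. Expand the first expression about $\sigma w$, and use
\[
\tfrac12\sum_w(1+\sigma w)f_m'(\sigma w)=f_m'(0)+O(\sigma^2F_m),\qquad
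\tfrac12\sum_wwf_m(\sigma w)=\sigma f_m'(0)+O(\sigma^3F_m).
\]
Both conditional masses then equal
\[
\tfrac12\{f_m(\sigma)+f_m(-\sigma)\}+uzf_m'(0)+O(\sigma^2hF_m).
\]
Differentiating $f_m(y)=\rho^m(1+y)^me^{-\rho(1+y)}/m!$ gives $F_m\le C^{m+1}\rho^{\max(m,2)}/m!$. Also $Q^b(m\mid z)\ge e^{-2}(\rho/2)^m/m!$. Hence $\sum_mF_m^2/Q^b(m\mid z)\le C\rho^2$, which proves the second bound.
\end{proof}

Now let $L$ be either $L_n$ or $\sqrt K$, and suppose $\alpha^2:=\delta_n/r_n(L)\to0$. Choose
\begin{equation}\label{eq:choice}
h=\alpha\sqrt{L/n},\qquad\sigma=\alpha\sqrt{\min(L,\varphi)/\varphi}.
\end{equation}
Then $\sigma h=\delta_n$ and $\sigma,h\to0$. Condition~\ref{cond:range} gives $L=O(\sqrt K)$, so Condition~\ref{cond:lower} gives $L\min(L,\varphi)^2=O(n)$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:small}
n\tau^\bullet\le C\alpha^2L=o(L),\qquad\chi^2(\QQ^a\|\QQ^b)\le e^{C\alpha^6L\min(L,\varphi)^2/n}-1\to0.
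\end{equation}
It remains to compare $\PP^\bullet$ with $\QQ^\bullet$. The argument is the same for $a$ and $b$, so we drop the superscript. The likelihood ratio is
\begin{equation}\label{eq:lr}
\mathcal L=\frac{d\PP}{d\QQ}=\E_S\prod_{i<j}\bigl(1+S_{ij}\psi(z_{ij},A_{ij})\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

By passing to subsequences, we may assume that $K$ is bounded, or that $K\to\infty$ and $K^2\le n\log K$, or that $K^2>n\log K$.

If $K$ is bounded, take one community, $\bar B=1$ and uniform signs $z_{ij}$. The models with $\gamma=0$ and $\gamma=\delta_n$ lie in $\mathcal C_K$ and $\mathcal A_K(\delta_n)$, respectively. Their Kullback--Leibler divergence is $O(N\rho\delta_n^2)=o(1)$, and the theorem follows.

In the other two cases use \eqref{eq:choice} with $L=L_n$. By \eqref{eq:small}, it suffices to prove $\E_\QQ|\mathcal L-1|\to0$. In both cases we shall have $q\to\infty$ and $s:=n/q\ge\log^4n$.

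\medskip\noindent\emph{Step 1: the second moment.}
Call $(k_i)$ balanced if each value in $[q]$ is taken at most $2s$ times. This fails with probability at most $qe^{-s/3}\to0$. Let $\mathcal L_0$ be \eqref{eq:lr} with the indicator of balance inserted. Then $\E_\QQ|\mathcal L-\mathcal L_0|\to0$, so it suffices to show $\E_\QQ\mathcal L_0^2\le1+o(1)$.

Let primes denote an independent copy of the latent variables, and let $\mathcal G$ be the event that both copies are balanced. Put $\eta_i=\varepsilon_i\varepsilon_i'$, $\beta=\operatorname{artanh}\tau$ and
\[
T=\sum_{i<j}S_{ij}S'_{ij}=\sum_{i<j}\eta_i\eta_jG_{k_ik_j}G'_{k_i'k_j'}.
\]
For $w=\pm1$ we have $1+\tau w=e^{\beta w}/\cosh\beta$. Also $n\beta=o(L_n)=o(\sqrt n)$, so $N\beta^4\to0$. Therefore
\begin{equation}\label{eq:second}
\E_\QQ\mathcal L_0^2=\E\Bigl[\ind_{\mathcal G}\prod_{i<j}(1+\tau S_{ij}S_{ij}')\Bigr]=(1+o(1))\,\E\bigl[\ind_{\mathcal G}\,e^{\beta T-N\beta^2/2}\bigr].
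\end{equation}

\medskip\noindent\emph{Step 2: the signed overlap.}
For a cell $(k,k')\in[q]^2$, let $m_{kk'}$ be the number of nodes with $(k_i,k_i')=(k,k')$. Let $x_{kk'}$ be the sum of their signs $\eta_i$. Then
\begin{equation}\label{eq:T}
2T=\tr(x^\top GxG')-\sum_iG_{k_ik_i}G'_{k_i'k_i'}.
\end{equation}
Put $\Delta=\|x\|_F^2-n=\sum_{k,k'}(x_{kk'}^2-m_{kk'})$ and $\theta=(\log q)/(8s)$. We claim that
\begin{equation}\label{eq:mgf}
\E\bigl[\ind_{\mathcal G}e^{\theta\Delta}\bigr]\le e^{C\log^2n}.
\end{equation}
On $\mathcal G$ every cell count is at most $2s$. Replace the cell counts by independent Poisson variables of mean $\lambda=s/q$. This costs at most a factor $e\sqrt n$, since their sum equals $n$ with probability at least $1/(e\sqrt n)$. It remains to bound $\E[\ind(m\le2s)e^{\theta(y^2-m)}]$ for one cell, where $y$ is a sum of $m$ uniform signs.

Let $m_0=1/(4\theta)$, which exceeds $4$. If $m\le1$, the exponential equals one. If $2\le m\le m_0$, Lemma~\ref{lem:gauss} bounds its conditional mean by
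\[
e^{-\theta m}(1-2\theta m)^{-1/2}\le e^{2\theta^2m^2}\le1+6\theta^2m(m-1).
\]
If $m_0<m\le2s$, the exponential is at most $q^{m/4}$, while the Poisson mass at $m$ is at most
\[
(e\lambda/m_0)^m=\{e\log q/(2q)\}^m\le q^{-3m/4}.
\]
These last values of $m$ contribute at most $q^{-2}$ in total. So one cell contributes at most $1+6\theta^2\lambda^2+q^{-2}$. The product over the $q^2$ cells is at most $\exp(6\theta^2s^2+1)$, which proves \eqref{eq:mgf}.

\medskip\noindent\emph{Step 3: the case $K\to\infty$ and $K^2\le n\log K$.}
Here $L_n\le2\log K$. Let $q$ be the largest power of two not exceeding $\min(K/2,n^{1/4})$. Then $n\beta=o(\log q)$. Identify $[q]$ with $\mathbb F_2^{\log_2q}$ and take
\begin{equation}\label{eq:had}
G_{kl}=G'_{kl}=(-1)^{k\cdot l}.
\end{equation}
This matrix has $\|G\|=\sqrt q$.

Let $\mathcal H$ be the event that all cell counts are at most $2n/q^2$. The Chernoff bound gives $\Pr(\mathcal H^c)\le q^2e^{-\sqrt n/3}$. By \eqref{eq:T} and $\beta q\le\theta$,
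\[
2\beta T\le\beta q\|x\|_F^2+\beta n\le\theta\Delta+\theta n+\beta n.
\]
Since $\theta n=(q\log q)/8$, the Cauchy--Schwarz inequality and \eqref{eq:mgf} give
\[
\bigl(\E[\ind_{\mathcal G\cap\mathcal H^c}e^{\beta T}]\bigr)^2\le q^2e^{-\sqrt n/3}\,e^{q\log q+C\log^2n}\to0.
\]

On $\mathcal H$, condition on all $k_i,k_i'$. Then $\beta T=\eta^\top J\eta/2$, where $J$ has zero diagonal and $J_{ij}=\beta G_{k_ik_j}G_{k_i'k_j'}$. Apart from its diagonal, $J$ equals $\beta R(G\otimes G)R^\top$, where $R$ is the $n\times q^2$ cell membership matrix. As $\|R\|^2\le2n/q^2$,
\[
\|J\|\le\beta(2n/q+1)\le3n\beta/q\to0,\qquad\|J\|_F^2=2N\beta^2,\qquad\tr J=0.
\]
Lemma~\ref{lem:gauss} now yields
\[
\log\E_\eta e^{\beta T}\le\tfrac14\|J\|_F^2+\|J\|\,\|J\|_F^2=N\beta^2/2+O\bigl((n\beta)^3/q\bigr)=N\beta^2/2+o(1).
\]
Hence \eqref{eq:second} is at most $1+o(1)$.

\medskip\noindent\emph{Step 4: the case $K^2>n\log K$.}
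Take $q=\lfloor K/2\rfloor$. Let the entries of $G$ on and above the diagonal be independent uniform signs, collected in a vector $\bg$. Now $L_n\le2K\sqrt{(\log K)/n}$, and so
\begin{equation}\label{eq:beta}
\beta^2=o\Bigl(\frac{\log q}{ns^2}\Bigr),\qquad\beta s^2=o\Bigl(\frac{\sqrt{n\log q}}q\Bigr)=o(1).
\end{equation}
Condition on all $k_i,k_i',\eta_i$, and work on $\mathcal G$. The matrix $(m_{kk'})$ has row and column sums at most $2s$. Hence its norm is at most $2s$, and
\[
\|x\|\le2s,\qquad\|x\|_F^2\le\sum_{k,k'}m_{kk'}^2\le2ns.
\]

By \eqref{eq:T}, $T=\bg^\top M\bg'$ with $M=M_1-M_2$. Here $\bg^\top M_1\bg'=\frac12\tr(x^\top GxG')$, and the only nonzero entries of $M_2$ are $m_{kk'}/2$, at the positions of the products $G_{kk}G'_{k'k'}$. These identities hold for arbitrary real symmetric $G,G'$, and $\|G\|_F^2\le2\|\bg\|^2$. Thus
\begin{equation}\label{eq:Mop}
\|M\|\le\|x\|^2+s\le5s^2.
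\end{equation}
Reading off the coefficients of the bilinear form gives
\[
\|M_1\|_F^2\le\frac14\sum_{k,l,k',l'}(x_{kk'}x_{ll'}+x_{kl'}x_{lk'})^2=\frac12\|x\|_F^4+\frac12\tr\bigl((xx^\top)^2\bigr).
\]
Subtracting $M_2$ changes the entries $x_{kk'}^2/2$ to $(x_{kk'}^2-m_{kk'})/2$. It therefore adds at most $\sum m_{kk'}^2/4$ to the squared Frobenius norm, so
\begin{equation}\label{eq:MF}
\|M\|_F^2\le\tfrac12\|x\|_F^4+\tfrac12\|x\|^2\|x\|_F^2+\tfrac12ns.
\end{equation}
Averaging over $\bg'$ gives $\E_{\bg'}e^{\beta T}\le\exp(\beta^2\bg^\top MM^\top\bg/2)$. By \eqref{eq:beta} and \eqref{eq:Mop}, $\beta\|M\|\to0$. Lemma~\ref{lem:gauss} then gives
\begin{equation}\label{eq:Phi}
\Phi:=\log\E_{\bg,\bg'}e^{\beta T}-\frac{N\beta^2}2\le\frac{\beta^2}2\bigl(\|M\|_F^2-N\bigr)+\frac{\beta^4}2\|M\|^2\|M\|_F^2.
\end{equation}

Suppose first that $\Delta>n$. Then $\|x\|_F^2\le2\Delta$, and \eqref{eq:MF} gives $\|M\|_F^2\le5ns\Delta$. By \eqref{eq:beta}, $\Phi\le5\beta^2ns\Delta\le\theta\Delta/2$. Since $\theta n=(q\log q)/8$ and $q\ge c_0\sqrt n$, \eqref{eq:mgf} gives
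\[
\E\bigl[\ind_{\mathcal G}\ind(\Delta>n)e^\Phi\bigr]\le e^{-\theta n/2+C\log^2n}\to0.
\]

Suppose next that $\Delta\le n$. Put $\Xi=1+(\Delta_++\|x\|^2)/s$, where $\Delta_+=\max(\Delta,0)$. From \eqref{eq:Mop} and \eqref{eq:MF},
\[
\|M\|_F^2-N\le2ns\,\Xi,\qquad\|M\|_F^2\le5n^2,\qquad\|M\|^2\le5s^3\,\Xi.
\]
By \eqref{eq:Phi}, $\Phi\le\zeta_n\Xi$ for the deterministic sequence
\[
\zeta_n=C(\beta^2ns+\beta^4n^2s^3)=o(\log^2n/s)=o(1/\log^2n).
\]
The matrix $x$ is a sum of $n$ independent matrices, each with one uniform sign in a uniform position. Matrix Bernstein gives $\Pr(\|x\|\ge u)\le2qe^{-0.3u^2/s}$ for $u\le2s$, and hence $\E[\ind_{\mathcal G}e^{\|x\|^2/(4s)}]\le1+10q$. Together with \eqref{eq:mgf}, $\theta\ge1/(4s)$ and Cauchy--Schwarz, this gives $\E[\ind_{\mathcal G}e^{\Xi/8}]\le e^{C\log^2n}$. By Jensen's inequality,
\[
\E\bigl[\ind_{\mathcal G}e^{\zeta_n\Xi}\bigr]\le e^{8C\zeta_n\log^2n}=1+o(1).
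\]
So \eqref{eq:second} is again at most $1+o(1)$.

In both cases $\PP^a$ and $\PP^b$ have total variation distance $o(1)$. Their priors give probability $1-o(1)$ to $\mathcal A_K(\delta_n)$ and $\mathcal C_K$, respectively. Every test therefore has risk at least $1-o(1)$, and a constant test has risk one. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to prove that the error probability tends to zero along every sequence of models from either class. In both classes, $\Lambda=\E A$ is constant on the blocks of $\bc$. Each $A_{ij}$ is a mixed Poisson variable with rate at most $3C_{\bar B}\rho$, so $\E A_{ij}^2\le C\rho$. Write $\xi=A-\Lambda$.

In an adjusted model put $g=\|\pg\|_1$. Since $|\bz_{ij}^\top\pg|\le1$,
\[
\Cov\bigl(\bz_{ij}^\top\pg,e^{\bz_{ij}^\top\pg}\bigr)\ge e^{-1}\Var(\bz_{ij}^\top\pg)\ge e^{-1}\kappa g^2/p.
\]
Hence some coordinate $z_{ij}$ of $\bz_{ij}$ satisfies
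\begin{equation}\label{eq:cov}
\Cov(z_{ij},A_{ij})=\nu P_{ij}\quad\text{for all }i<j,\qquad|\nu|\ge c_0g.
\end{equation}
In an adjusted model we analyze this coordinate. In a confounding model we analyze an arbitrary coordinate and take a union bound over the $p$ coordinates.

Put $\mu=\E\bar z$, $t=n\log K$ and $d=K^2+t$. Note that
\[
\sqrt{td}\le t+K\sqrt t=nL_n,\qquad\omega d=o(n^2),\qquad\omega\to\infty.
\]
The next lemma is a Poisson version of the least squares bounds of \citet{glz} and \citet{ktv}.

\begin{lemma}\label{lem:ls}
In both classes, $|\hat\Lambda-\Lambda|^2=O_P(\rho d)$.
\end{lemma}

\begin{proof}
The Poisson moment generating function, with Hoeffding's lemma applied to the random rate, gives $\log\E e^{y\xi_{ij}}\le C\rho y^2$ for $|y|\le1$. Let $\Omega(F)=2\langle F-\Lambda,\xi\rangle-|F-\Lambda|^2/2$. For a small constant $\epsilon>0$ and every $F\in\mathcal F$,
\[
\E e^{\epsilon\Omega(F)/\rho}\le e^{-\epsilon|F-\Lambda|^2/(4\rho)}.
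\]
If $F$ is constant on the blocks of $\be$, then $|F-\Lambda|^2\ge\sum_b|b|(F_b-\bar\Lambda_b)^2$, where $\bar\Lambda_b$ is the block average. For one labeling, the sum of the last display over the allowed values $F_b$ is at most
\[
\prod_b\sup_{y\in\mathbb R}\sum_{j\in\mathbb Z}e^{-\epsilon(j-y)^2/4}\le C^{K^2}.
\]
There are $e^t$ labelings. By Markov's inequality, $\max_{\mathcal F}\Omega\le C\rho d$ with probability tending to one.

Rounding $\Lambda$ down on each block of $\bc$ gives $F^*\in\mathcal F$ with $|F^*-\Lambda|^2\le\rho K^2$. Finally, $|A-\hat\Lambda|\le|A-F^*|$ implies
\[
\tfrac12|\hat\Lambda-\Lambda|^2\le\Omega(\hat\Lambda)+|F^*-\Lambda|^2-2\langle F^*-\Lambda,\xi\rangle,
\]
and the last inner product is $O_P(\rho K)$.
\end{proof}

\noindent\emph{Case 1: $\varphi\ge L_n$.}
Here $r_n(L_n)=L_n/(n\sqrt\rho)$. Since $\E|\Pi_\bc A-\Lambda|^2\le C\rho K^2$, Lemma~\ref{lem:ls} shows that $\bc\in\mathcal E$ with probability tending to one.

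In a confounding model, $Z$ is independent of $A$ and $\E Z$ is constant on blocks. Given $A$, the score $W(\bc)$ thus has mean zero and variance at most $|\xi|^2$. So $W(\bc)=O_P(n\sqrt\rho)$, and the test is correct with probability tending to one.

In an adjusted model,
\[
W(\bc)=\langle Z-\mu,\xi\rangle-\sum_b\frac1{|b|}\Bigl(\sum_{ij\in b}(z_{ij}-\mu)\Bigr)\Bigl(\sum_{ij\in b}\xi_{ij}\Bigr).
\]
The first term has variance $O(N\rho)$. The summands over $b$ are independent and have second moments $O(\rho)$. Their means are $\nu P_b$, where $P_b$ is the common value of $P_{ij}$ on $b$. Therefore $W(\bc)=\nu\sum_b(|b|-1)P_b+O_P(n\sqrt\rho)$, and
\begin{equation}\label{eq:Wc}
|W(\bc)|\ge c_0gn^2\rho-O_P(n\sqrt\rho).
\end{equation}
Suppose $\bc\in\mathcal E$. For $\be\in\mathcal E$, the array $D_\be=\Pi_\bc A-\Pi_\be A$ sums to zero and has $|D_\be|\le2\sqrt{\omega\rho d}$. Hence
\begin{equation}\label{eq:We}
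W(\be)-W(\bc)=\langle Z-\E[Z\mid A],D_\be\rangle+\langle\E[Z\mid A]-\mu,D_\be\rangle.
\end{equation}
Given $A$, the set $\mathcal E$ and the arrays $D_\be$ are fixed, and the $z_{ij}$ are independent and bounded. By Hoeffding's inequality and a union bound over $e^t$ labelings, the first term of \eqref{eq:We} is $O_P(\sqrt{\omega\rho td})=O_P(nL_n\sqrt{\omega\rho})$, uniformly over $\mathcal E$.

For the second term, let $I(\cdot\,;\cdot)$ denote mutual information. Pinsker's inequality gives
\[
\E\bigl(\E[z_{ij}\mid A_{ij}]-\mu\bigr)^2\le2I(\bz_{ij};A_{ij})\le2\,\E\,\mathrm{KL}\bigl(\Poi(P_{ij}e^{\bz_{ij}^\top\pg})\,\|\,\Poi(P_{ij})\bigr)\le C\rho g^2.
\]
By Cauchy--Schwarz, the second term is uniformly $O_P(gn\rho\sqrt{\omega d})=o_P(gn^2\rho)$.

The choice of $\omega$ gives $gn^2\rho\ge\omega^2nL_n\sqrt\rho$. So the leading term in \eqref{eq:Wc} dominates both terms of \eqref{eq:We} and the threshold $\omega n\sqrt\rho$. The test is correct with probability tending to one.

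\medskip\noindent\emph{Case 2: $\varphi<L_n$.}
Here $n^2\rho\,r_n(L_n)=\varphi\sqrt{nL_n}\ge n\sqrt\rho$. In both classes $\bar z-\mu=O_P(1/n)$, so
\begin{equation}\label{eq:W1}
W(\mathbf1)=\langle Z-\bar z,A\rangle=\E\langle Z-\mu,A\rangle+O_P(n\sqrt\rho).
\end{equation}
For admissible $\be$, the matrix $\Theta_\be$ is symmetric, has zero diagonal and fixes every array that is constant on the blocks of $\be$. Also $\|\Theta_\be\|\le1$ and $\|\Theta_\be\|_F^2\le2K^2$. In particular, $U(\be)$ is unchanged when $Z$ is replaced by $Z-\mu$.

In an adjusted model, Hanson--Wright with $y=2t$ and a union bound give $\max_\be|U(\be)|=O_P(K\sqrt t+t)=O_P(nL_n)$. By \eqref{eq:cov}, the mean in \eqref{eq:W1} has absolute value at least $c_0gn^2\rho\ge c_0\omega^2\varphi\sqrt{nL_n}$. Both requirements of the test hold with probability tending to one.

In a confounding model, $H=\E Z-\mu$ is constant on blocks and sums to zero. Hence
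\[
\E U(\bc)=\frac N{N-1}|H|^2,\qquad\Var U(\bc)\le C(|H|^2+K^2).
\]
If $|H|^2>2\omega nL_n$, Chebyshev's inequality shows that $U(\bc)>\omega nL_n$ with probability tending to one. Otherwise the mean in \eqref{eq:W1} is $\langle H,\Lambda\rangle=O(\varphi\sqrt{\omega nL_n})$, and $|W(\mathbf1)|$ is below its threshold with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}

\begin{lemma}\label{lem:cycle}
Let $(X_{ij},Y_{ij})$, $i<j$, be independent pairs with uniformly bounded second moments. Suppose that $H=\E X$ and $V=\E Y$ are constant on the blocks of an admissible labeling. Then
\begin{gather}
\tfrac34\|HV\|_F^2-\sum_j(H^2)_{jj}(V^2)_{jj}-Cn\le\E C_4(X,Y)\le\|HV\|_F^2,\label{eq:mean}\\
\E C_4(X,X)\ge\tfrac12\|H^2\|_F^2-Cn,\label{eq:meanX}\\
\Var C_4(X,Y)\le C\bigl(n^4+n^2\|HV\|_F^2+n\|H^2\|_F^2+n\|V^2\|_F^2\bigr).\label{eq:var}
\end{gather}
The case $Y=X$ is allowed in \eqref{eq:mean} and \eqref{eq:var}.
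\end{lemma}

\begin{proof}
The four edges of a cycle are distinct pairs, so $\E C_4(X,Y)=C_4(H,V)$. If $k\ne i$ lies in the community of $i$, then $(HV)_{ii}=(HV)_{ik}+H_{ik}V_{ik}$. Square this identity and average over the at least nine such $k$. This gives
\[
\sum_i(HV)_{ii}^2\le\tfrac29\|HV\|_F^2+Cn.
\]
Now \eqref{eq:mean} follows from \eqref{eq:c4}. When $Y=X$, the same display also bounds $\sum_j(H^2)_{jj}^2$, which gives \eqref{eq:meanX}.

For the variance, write each of the four factors as its mean plus a centered variable. This splits $C_4-\E C_4$ into fifteen sums, one for each nonempty set of edges of the cycle that carry a centered variable. In each sum, collect the terms with the same endpoints for these edges. The resulting products of centered variables have bounded second moments. Two of them are uncorrelated unless they involve the same node pairs, and each set of node pairs occurs boundedly often. So the variance of each sum is at most $C$ times its sum of squared coefficients. There are three cases.
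\begin{itemize}
\item The centered edges cover all four vertices. Then there are at most $n^4$ coefficients, each bounded.
\item There are two centered edges and they are adjacent. Then each coefficient is an entry of $H^2$, $HV$ or $V^2$, up to $O(1)$. The squares sum to at most $Cn(\|H^2\|_F^2+\|HV\|_F^2+\|V^2\|_F^2)+Cn^3$.
\item There is one centered edge. Then each coefficient is an entry of $HV^2$ or $H^2V$, up to $O(n)$ from repeated indices. Since $\|H\|,\|V\|\le Cn$, the squares sum to at most $Cn^2\|HV\|_F^2+Cn^4$.\qedhere
\end{itemize}
\end{proof}

We first remove the randomness in the centering. We have $\Var\bar z\le1/N$. So for every $\epsilon>0$, with probability at least $1-\epsilon$, the number $\lfloor n\bar z\rfloor/n$ belongs to a deterministic set of $O_\epsilon(1)$ points within $O_\epsilon(1/n)$ of $\E\bar z$. By a union bound, it suffices to analyze the test with $X=Z-\mu_n$, for an arbitrary deterministic sequence $\mu_n=\E\bar z+O(1/n)$.

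Choose the coordinate as in Section~\ref{app:upper}. Put $L=\sqrt K$, $H=\E X$ and $V=\E Y$. The third threshold of the test equals $\omega n\sqrt{L\min(L,\varphi)}$, and $\Var\langle X,Y\rangle=O(n^2)$. The entries of $V$ are $O(\sqrt\rho)$ and those of $V^2$ are $O(\varphi)$. Since $\varphi\le\sqrt n$,
\[
\|V\|_F^2\le Cn\varphi,\qquad n\|V^2\|_F^2\le Cn^4.
\]

\emph{Adjusted models.} The entries of $H$ are $O(1/n)$, so $\|H^2\|_F=O(1)$ and $\|HV\|_F=O(n)$. By Lemma~\ref{lem:cycle}, both cycle counts are at most $\omega n^2$ with probability tending to one. By \eqref{eq:cov},
\[
|\E\langle X,Y\rangle|\ge c_0\delta_nn^2\sqrt\rho-Cn\ge c_0\omega^2n\sqrt{L\min(L,\varphi)}-Cn.
\]
So the third requirement also holds with probability tending to one.

\emph{Confounding models.} If $\|H^2\|_F^2>4\omega n^2$, then \eqref{eq:meanX}, \eqref{eq:var} and Chebyshev's inequality show that the first requirement fails with probability tending to one. Assume therefore that $\|H^2\|_F^2\le4\omega n^2$.

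Fill in the diagonal of $H$ with the within-community values. This gives a symmetric matrix $\tilde H$ of rank at most $K$, and $\tilde H-H$ is diagonal with bounded entries. By Cauchy--Schwarz on the eigenvalues and the triangle inequality for the Schatten $4$-norm,
\begin{equation}\label{eq:HF}
\|H\|_F^2\le\|\tilde H\|_F^2\le\sqrt K\,\|\tilde H^2\|_F\le C\sqrt K\bigl(\|H^2\|_F+\sqrt n\bigr)\le CnL\sqrt\omega.
\end{equation}
Since $\varphi L\le n$, it follows that
\[
\sum_j(H^2)_{jj}(V^2)_{jj}\le C\varphi\|H\|_F^2\le Cn^2\sqrt\omega.
\]
If $\|HV\|_F^2>4\omega n^2$, then \eqref{eq:mean} and \eqref{eq:var} show that the second requirement fails with probability tending to one. Otherwise, because $V$ has zero diagonal,
\[
2|\langle H,V\rangle|=|\tr(\tilde HV)|\le\sqrt K\,\|\tilde HV\|_F\le L\bigl(\|HV\|_F+C\|V\|_F\bigr)\le CnL\sqrt\omega.
\]
By \eqref{eq:HF} we also have $|\langle H,V\rangle|\le\|H\|_F\|V\|_F\le C\omega^{1/4}n\sqrt{L\varphi}$. Hence
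\[
|\E\langle X,Y\rangle|=|\langle H,V\rangle|\le C\sqrt\omega\,n\sqrt{L\min(L,\varphi)},
\]
and the third requirement fails with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Use \eqref{eq:choice} with $L=\sqrt K$. Let $q$ be the largest power of two not exceeding $K/2$, and take $G$ as in \eqref{eq:had}. The claim about $\chi^2(\QQ^a\|\QQ^b)$ is \eqref{eq:small}. Put $\ell=\max(2,n\tau)$, so that $\ell=o(\sqrt q)$, and let $D=\sqrt{n/K}$.

For a simple graph $\Gamma$ on $[n]$, identified with its edge set, put
\[
\Psi(\Gamma)=\E\prod_{ij\in\Gamma}S_{ij},\qquad\psi_\Gamma=\prod_{ij\in\Gamma}\psi(z_{ij},A_{ij}).
\]
By \eqref{eq:lr}, $\mathcal L=\sum_\Gamma\Psi(\Gamma)\psi_\Gamma$. Under $\QQ$ the $\psi_\Gamma$ are orthogonal, with squared norms $\tau^{|\Gamma|}$. Those with $|\Gamma|>D$ are orthogonal to every $f$ of degree at most $D$. Hence
\[
|\E_\PP f-\E_\QQ f|^2\le\Var_\QQ(f)\sum_{0<|\Gamma|\le D}\tau^{|\Gamma|}\Psi(\Gamma)^2.
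\]
Since $\Psi$ is multiplicative over connected components, the sum is at most $e^\Sigma-1$, where $\Sigma$ is the same sum over connected graphs. We show that $\Sigma\to0$.

\medskip\noindent\emph{Step 1: a rank bound.}
Averaging over the signs $\varepsilon_i$ shows that $\Psi(\Gamma)=0$ unless all degrees are even. Let $\Gamma$ be connected with even degrees, with $v$ vertices and $v+j$ edges. Then $j\ge0$. Let $\mathsf A$ be its adjacency matrix over $\mathbb F_2$, and put $\mathsf Q(y)=\sum_{ii'\in\Gamma}y_iy_{i'}$ for $y\in\mathbb F_2^v$. The binary coordinates of the $k_i$ are independent, so
\[
\Psi(\Gamma)=\bigl(\E_y(-1)^{\mathsf Q(y)}\bigr)^{\log_2q},
\]
where $y$ is uniform. Since $\mathsf Q(y)+\mathsf Q(y+w)=\mathsf Q(w)+y^\top\mathsf Aw$,
\[
\bigl(\E_y(-1)^{\mathsf Q(y)}\bigr)^2=\E_w\bigl[(-1)^{\mathsf Q(w)}\ind(\mathsf Aw=0)\bigr]\le2^{-\operatorname{rank}\mathsf A}.
\]

An Euler tour maps the cycle of length $v+j$ onto $\Gamma$, bijectively on edges. Consider the vectors on the cycle that are constant on the fibers of this map. They form a subspace of codimension $j$, and the bilinear form of $\mathsf A$ is the restriction of the cycle's adjacency form to this subspace. The cycle's form has rank at least $v+j-2$, because a null vector is determined by two consecutive coordinates. Restriction to codimension $j$ lowers the rank by at most $2j$. Also $\operatorname{rank}\mathsf A\ge2$, since $\Gamma$ has an edge. Therefore
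\[
\Psi(\Gamma)^2\le q^{-\max(2,\,v-j-2)}.
\]

\medskip\noindent\emph{Step 2: counting.}
An Euler tour is specified by its $j$ positions that repeat an earlier vertex, the earlier positions they repeat, and its $v$ new vertices. So there are at most $D^{2j}n^v$ such graphs with $v+j\le D$. Using $\tau\le\ell/n$,
\[
\Sigma\le\sum_{j\ge0}\Bigl(\frac{D^2\ell}n\Bigr)^j\sum_{v\ge3}\ell^vq^{-\max(2,\,v-j-2)}.
\]
Since $2\le\ell\le q/2$, the inner terms decrease geometrically on both sides of $v=j+4$, with ratio at most $1/2$. Their sum is at most $3\ell^{j+4}q^{-2}$. Finally $D^2\ell^2/n=\ell^2/K\to0$, and so
\[
\Sigma\le\frac{3\ell^4}{q^2}\sum_{j\ge0}\Bigl(\frac{\ell^2}K\Bigr)^j\to0.
\]
This proves the first inequality of the theorem. The second follows from the triangle inequality and $|\E_{\QQ^a}f-\E_{\QQ^b}f|^2\le\chi^2(\QQ^a\|\QQ^b)\Var_{\QQ^b}f$. \qed

\end{document}
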